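# On a Compact Relaxation for Undirected Single-Source Network Design with GUB Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study single-source network design on an undirected graph, where a generalized upper bound (GUB) constraint allows one module on each edge and the capacities are arbitrary integers. Let $\nu$ be the size of the instance and $U$ the total demand. Convexifying the mixed 0-1 knapsack set of every edge can leave a gap of $\Omega(\nu)$, even if integer solutions may use twice the installed capacity. We construct a linear relaxation of polynomial size that does not depend on the costs. Its key inequalities come from coefficient strengthening on artificial commodities. For all nonnegative costs and $1/\nu\le\varepsilon\le1$, every point of the relaxation can be rounded in expected polynomial time to a design that meets all demands and exceeds no capacity by more than a factor $1+\varepsilon$. The rounding multiplies the cost by at most $\varepsilon^{-2}\log^2(2U)\,2^{O(\sqrt{\log\nu\log\log\nu})}$. This factor is $\nu^{o(1)}$ for fixed $\varepsilon$ and polynomially bounded integer demands.

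**Keywords:** Coefficient strengthening · Extended formulation · GUB constraint · Integrality gap · Network design

## 1 Introduction

Consider an undirected network $(V,E)$ in which a root $r$ must send $u_j$ units of flow to each node $j\in M\subseteq V\setminus\{r\}$. Edge $e$ has a preinstalled capacity $b_e\ge0$ and offers $n$ modules, with capacities $0<a_{e1}\le\dots\le a_{en}$ and costs $c_{ei}\ge0$. Its variables belong to the set

$$X^e=\Big\{(x_{e\cdot},y_{e\cdot})\in\{0,1\}^n\times\mathbb R_+^M:\ \sum_{j\in M}y_{ej}\le b_e+\sum_{i=1}^na_{ei}x_{ei},\ \ \sum_{i=1}^nx_{ei}\le1,\ \ y_{e\cdot}\le u\Big\}.$$

Here $x_{ei}$ selects module $i$, and $y_{ej}$ is the flow for node $j$ that crosses $e$ in either direction. Let $\mathcal X$ be the set of designs $x$ for which all demands can be routed simultaneously. Let $\mathcal X_\varepsilon$ be the same set after all capacities are multiplied by $1+\varepsilon$. The single-source network design problem is to minimize $c^\top x$ over $\mathcal X$.

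Chen and Dai [7] showed that coefficient strengthening (CS) inequalities, together with the initial constraints, describe $\operatorname{conv}(X^e)$. They separated these inequalities exactly and used them as cuts for single-source network design. Their work continues the study of the splittable flow arc set [2,16]. Carr et al. [4] strengthened the constraints of whole cuts by knapsack cover inequalities. Neither family gives a good bound in general, as an instance of Chakrabarty et al. [5] shows.

*Example 1.* Join $r$ to one node of demand $R\ge2$ by $R$ paths with two edges each. The first edge of each path has capacity 2 and cost 1. The second has capacity $R$ and cost $R$. Put $x_e=1$ on the first edges and $x_e=2/R$ on the second edges. This point costs $3R$ and satisfies all knapsack cover inequalities [5]. With one unit of flow on each path, it also lies in every $\operatorname{conv}(X^e)$. Yet every design in $\mathcal X_1$ costs at least $R^2/4$.

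Good guarantees are known under extra assumptions. If modules can be bought repeatedly, there are relaxations with constant gap for a common list of cable types [20], and with logarithmic gap for edge-dependent costs [10]. If capacities are hard but all equal, polylogarithmic approximations are possible with polylogarithmic capacity violation [1,15]. With arbitrary hard capacities, however, even the case of one demand node is label-cover hard [6]. This is our reason for allowing the slack $\varepsilon$. Even with this slack, we know of no published relaxation whose gap is subpolynomial for arbitrary capacities.

We give such a relaxation, and it is compact. More precisely, we construct a polytope $P\supseteq\mathcal X$ with an extended formulation of polynomial size such that

$$\alpha P\subseteq\operatorname{conv}(\mathcal X_\varepsilon)+\mathbb R_+^{E\times\{1,\dots,n\}},\qquad \alpha=\varepsilon^{-2}\log^2(2U)\,2^{O(\sqrt{\log\nu\log\log\nu})},\tag{1}$$

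for all $1/\nu\le\varepsilon\le1$. Here $U$ is the total demand and $\nu$ is the instance size defined below. The same polytope serves all costs and all these values of $\varepsilon$, and the proof gives a polynomial-time randomized rounding algorithm. The formulation introduces an artificial commodity for each pair of nodes and each flow scale. The number of copies of such a commodity is an integer, which makes coefficient strengthening possible.

Several of our tools come from work on routing. Lemma 1 pairs nodes along Räcke's decomposition [17], as Haqi and Oveis Gharan [13] do for thin matchings. Lemmas 2 and 3 are variants of known results on hop-constrained tree embeddings and oblivious routing [9,12], obtained by the method of [18]. See also [8,11] for related sparsifiers and emulators. We prove the versions that we need. The main new steps are the formulation and Lemmas 4 and 5.

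We proceed as follows. Section 2 defines the relaxation. Section 3 solves an auxiliary routing problem. Section 4 presents the rounding algorithm and proves (1).

**Assumptions and notations.** Demands and capacities are integers. We write $U=\sum_ju_j\ge1$, $L=\lfloor\log U\rfloor+1$ and $\nu=|V|+(2n+1)|E|+L$, with logarithms to base 2. By adding isolated nodes, we assume that $\nu$ exceeds a suitable absolute constant. We set $a_{e0}=c_{e0}=0$ and

$$d=\Big\lceil\sqrt{\log\nu/\log\log\nu}\,\Big\rceil,\qquad B=\lfloor\nu^{1/d}\rfloor+1 .$$

The notation $\tilde O(\cdot)$ hides a factor $(\log\nu)^{O(1)}$.

Graphs may have parallel edges. Edges and node pairs have a fixed arbitrary orientation, so a *flow* $f$ is a signed vector. Its vector of net outflows is $\partial f$, and it is a *circulation* if $\partial f=0$. Absolute values, maxima and inequalities of vectors are taken componentwise, and $\chi$ denotes a unit vector.

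A *demand* is a nonnegative vector indexed by node pairs. A *routing* of it is a fractional multicommodity flow on simple paths. Walks are always shortened to simple paths. A routing has *congestion* $\theta$ if it loads each edge with at most $\theta$ times its capacity. Its *total length* is the sum of the path lengths, weighted by their flows. A capacitated graph can itself be read as a demand, in which each edge asks for its capacity between its ends.

## 2 Polyhedral relaxation

In this section, we first give a linear system that is valid for circulations with small capacities. We then combine $L$ such systems to define $P$.

Let $G=(W,F)$ be a graph with at most $\nu$ nodes, at most $\nu$ edges, and integer capacities $1\le a_e\le\nu$. Let $\mathcal Q$ be the set of pairs of distinct nodes of $W$.

We use the following theorem of Räcke [17], applied to each connected component. There is an integer $\rho=O(\log^3\nu)$ such that every capacitated graph on $W$ has a laminar family $\mathcal L\ni W$ with this property: a demand is routable with congestion $\rho$ whenever, for each $S\in\mathcal L$, the demand crossing $S$ is at most the capacity crossing $S$.

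**Lemma 1.** *Let $g$ be a flow within the capacities of a graph on $W$, with $\partial g=B\sigma$ and $\sigma$ integral. Then there is $s\in\mathbb Z^{\mathcal Q}$ with $\partial s=\sigma$ such that the demand $B|s|$ is routable in that graph with congestion $\rho$.*

*Proof.* Place $|\sigma_v|$ tokens with the sign of $\sigma_v$ at each node $v$. Go through $\mathcal L$ from smaller to larger sets. In each set, match unmatched tokens of opposite signs for as long as possible. Let $s$ send one unit from each positive token to its partner.

Exactly $|\sigma(S)|$ matched pairs cross a set $S\in\mathcal L$. The flow $g$ shows that the capacity crossing $S$ is at least $B|\sigma(S)|$. Hence Räcke's theorem applies. □

A *layer* of index $j$ is a pair $(\xi_j,z_j)\in\mathbb R_+^F\times\mathbb R_+^{\mathcal Q}$ with $\xi_{je}=0$ whenever $a_e<B^j$. We view it as a capacitated graph on $W$ whose edges are the elements of $F$ and of $\mathcal Q$. It *carries* a demand $z$ if $Bz$ is routable in it with congestion $\rho$.

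A *plan* $\pi$ of height $i$ consists of layers $0,\dots,i-1$ such that $z_0=0$ and layer $j-1$ carries $z_j$ for $1\le j<i$. We put $\operatorname{load}(\pi)=\sum_jB^j\xi_j$. Informally, layer $j$ moves flow in portions of size $B^j$, either along an edge or between a pair of nodes served by the lower layers.

Our system has the following auxiliary variables:

- a plan $\pi=(\xi_j,z_j)_{j<d}$ of height $d$;
- a plan $\pi^{iq}$ of height $i$ for each $1\le i<d$ and $q\in\mathcal Q$;
- vectors $p_j\in\mathbb R^F$ and $s_j\in\mathbb R^{\mathcal Q}$ for $0\le j<d$, with the convention $s_d=0$.

Let $\mathcal K(a)$ be the set of $(f,x)\in\mathbb R^F\times\mathbb R_+^F$ for which these variables can be chosen so that, for all $i,j,q$,

$$f=\sum_{j<d}B^jp_j,\qquad \partial p_j+\partial s_j=B\,\partial s_{j+1},\qquad |p_j|\le\xi_j,\qquad |s_j|\le z_j,\tag{2}$$

$$\operatorname{load}(\pi)\le a,\qquad \xi_j\le Bx,\tag{3}$$

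$$\text{the last layer of }\pi^{iq}\text{ carries }z_{iq}\chi_q,\qquad \sum_{q\in\mathcal Q}\pi^{iq}\le\pi\ \text{ in layers }0,\dots,i-1,\tag{4}$$

$$\operatorname{load}(\pi^{iq})\le z_{iq}\,a.\tag{5}$$

Each condition "carries" is a multicommodity flow system of size $O(\nu^4)$. Hence this is a linear system with $O(d^2\nu^6)$ variables and constraints.

*Remark 1.* Inequality (5) is derived in the same two steps as a CS inequality in [7]. Dropping the other commodities from (4) and using (3) gives $\operatorname{load}(\pi^{iq})\le a$. Since $z_{iq}$ is meant to be an integer, and its commodity needs no flow when $z_{iq}=0$, this bound can serve as the coefficient of $z_{iq}$. We do not impose (5) again inside the plans $\pi^{iq}$. Doing so recursively would increase the size to $\nu^{\Theta(d)}$.

**Proposition 1.** *Let $f$ be an integral circulation with $|f|\le a$. Let $x\ge0$ satisfy $x_e\ge1$ whenever $f_e\ne0$. Then $(f,x)\in\mathcal K(a)$.*

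*Proof.* As $B^d>\nu$, we can write $|f_e|=\sum_{j<d}B^j\xi_{je}$ in base $B$. Let $p_{je}$ be $\xi_{je}$ with the sign of $f_e$. Since $\partial f=0$, the vectors

$$\sigma_j=B^{-j}\sum_{k<j}B^k\partial p_k=-\sum_{k\ge j}B^{k-j}\partial p_k$$

are integral. They satisfy $\sigma_0=\sigma_d=0$ and $\partial p_j+\sigma_j=B\sigma_{j+1}$.

Start with $s_0=z_0=0$. Suppose that $\partial s_j=\sigma_j$ and $z_j=|s_j|$. Apply Lemma 1 to the flow $(p_j,s_j)$ in layer $j$. It gives an integral $s_{j+1}$ with $\partial s_{j+1}=\sigma_{j+1}$ such that layer $j$ carries $z_{j+1}:=|s_{j+1}|$. We obtain a plan $\pi$ satisfying (2) and (3), with integral $z$.

For each $j\ge1$, fix a routing of $Bz_j$ in layer $j-1$ with congestion $\rho$. Given $0\le z'\le z_j$, scale each commodity $q$ of this routing by $z'_q/z_{jq}$, and let $R_j(z')$ be the resulting load divided by $\rho$. The map $R_j$ is linear and monotone. The layer $R_j(z')$ carries $z'$, and $R_j(z_j)$ is at most layer $j-1$ of $\pi$.

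Let the last layer of $\pi^{iq}$ be $R_i(z_{iq}\chi_q)$. Obtain its layer $j-1$ by applying $R_j$ to the $\mathcal Q$-part of its layer $j$. Then (4) holds. If $z_{iq}=0$, then $\pi^{iq}=0$. Otherwise $z_{iq}\ge1$ and $\operatorname{load}(\pi^{iq})\le\operatorname{load}(\pi)\le a$. In both cases (5) holds. □

We return to the network $(V,E)$ and build an *expanded graph* with capacities $\hat a$. Replace each edge $e$ by $n+1$ sections in series.

- Section $i$ contains a *free edge* of capacity $b_e+a_{e,i-1}$, omitted if this number is zero.
- For $i\le n$, section $i$ also contains a parallel *paid edge* of capacity $b_e+a_{en}$.

Finally, for each $j\in M$, add a *demand edge* of capacity $u_j$, oriented from $j$ to $r$. The expanded graph has at most $\nu$ nodes and at most $\nu$ edges.

Given $x$, let $\hat x$ equal $\sum_{k\ge i}x_{ek}$ on the paid edge of section $i$ of $e$, and 1 on all free edges and demand edges. For $0\le k<L$, let $a^k=\min\{\nu,\lfloor\hat a/2^k\rfloor\}$. In $\mathcal K(a^k)$, edges with $a^k_e=0$ are deleted and carry no flow.

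We define $P$ as the set of $x\ge0$ with $\sum_ix_{ei}\le1$ for all $e\in E$ for which there are flows $f^0,\dots,f^{L-1}$ such that

$$(f^k,\hat x)\in\mathcal K(a^k),\qquad f=\sum_{k<L}2^kf^k,\qquad |f|\le\hat a,\qquad f=\hat a\text{ on the demand edges}.\tag{6}$$

**Theorem 1.** *The polytope $P$ contains $\mathcal X$. It is the projection of a linear system with $O(L\nu^6\log\nu)$ variables and constraints, which is independent of the costs and can be written down in polynomial time.*

*Proof.* The size bound follows from $d^2=O(\log\nu)$.

Let $x\in\mathcal X$. By flow integrality, the demands are met by an integral acyclic flow, whose entries are at most $U$ in absolute value. Suppose that module $i$ is installed on $e$, with $i=0$ if there is none. Send the flow of $e$ through the paid edges of sections $1,\dots,i$ and the free edges of the other sections. Saturating the demand edges then gives an integral circulation $f$ with $|f|\le\hat a$, and $\hat x=1$ on its support.

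Decompose $f$ into at most $\nu$ cycles that agree with it in sign, with integer multiplicities at most $U$. Let $f^k$ be the sum of the unit cycles whose multiplicity has binary digit $k$ equal to one. Then $f=\sum_k2^kf^k$ and $|f^k|\le a^k$. Proposition 1 gives (6). □

In particular, the valid inequalities of $P$ can be separated exactly in polynomial time by linear programming.

## 3 Routing problem

Inequality (5) says that each artificial commodity, at its full size, fits into the network by itself. Inequality (3) says that a fractional collection of them fits simultaneously. In this section, we show that all demands with these two properties can be served by one auxiliary graph.

Throughout the section, $H$ is a graph with capacities $\lambda$ and positive lengths $\ell$. It has $\nu^{O(1)}$ nodes and edges, and its capacities lie between $\nu^{-O(1)}$ and $\nu^{O(1)}$. The constants hidden in $\tilde O$ depend only on these exponents. An *$h$-routing* is a routing with congestion 1 on paths of length at most $h$. We use the same symbol for a routing and its load vector. All constructions take expected polynomial time.

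**Lemma 2.** *Given $h>0$ and a set of terminal nodes of $H$, one can construct $t=\nu^{O(1)}$ forests $T$ with capacities $\lambda^T$ and the following properties.*

(i) *Every forest contains the terminals, and its paths have $\tilde O(1)$ edges. Each of its nodes is represented by a terminal, and each terminal represents itself.*

(ii) *Each forest edge is assigned a path in $H$ of length $\tilde O(h)$ between the representatives of its ends. Sending $\lambda^T/t$ along these paths, for all forests together, has congestion $\tilde O(1)$.*

(iii) *Every simple path of length at most $h$ between two terminals is "accepted" by at least $0.9t$ forests. For every $h$-routing between terminals and every $T$, the demand served by the paths that $T$ accepts is routable in $T$ within $\lambda^T$.*

*Proof.* Add $h/|V(H)|$ to every length. The paths in (iii) now have length at most $2h$.

We use low-diameter decompositions [3]. Given any edge lengths, one can sample a partition of the nodes such that nodes in the same class are at distance at most 1, and an edge of length $m$ is cut with probability at most $\beta m$. Here $\beta=O(\log\nu)$.

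We first build one random forest for given edge weights $1\le\omega_g\le\nu^{O(1)}$. Put $\Delta=160\beta(J+1)h$, where $J=O(\log\nu)$ is so large that $\omega_g/2^J\le\ell_g/\Delta$ for all $g$. For $j=0,\dots,J$, sample a partition $\Pi_j$ for the lengths $\omega_g/2^j+\ell_g/\Delta$. The *clusters* of level $j$ are the classes of the common refinement of $\Pi_j,\dots,\Pi_J$. The clusters of level 0 are singletons.

*Discard* edge $g$ if it is cut by some $\Pi_j$ with $\omega_g/2^j\le\ell_g/\Delta$. This has probability at most $2\beta(J+1)\ell_g/\Delta=\ell_g/(80h)$. All edges cut by $\Pi_J$ are discarded.

The nodes of $T$ are the clusters that contain a terminal, each represented by one of its terminals. Join such a cluster $S$ of level $j<J$ to the cluster of level $j+1$ that contains it. The capacity of this forest edge is the total capacity of the undiscarded edges leaving $S$. The two representatives lie in one class of $\Pi_{j+1}$. We can therefore assign to the forest edge a path of length at most $\Delta$ and weight at most $2^{j+1}$.

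Let $T$ accept the paths without discarded edges. The ends of an accepted path lie in one cluster of level $J$. The path leaves every cluster separating its ends through an undiscarded edge. This proves the second part of (iii).

Let $\Lambda_g$ be the load on $g$ when $\lambda^T$ is sent along the assigned paths. If $g$ is undiscarded and $j$ is the largest index at which it is cut, then its capacity contributes at most $2^{j+3}\lambda_g$ to $\omega^\top\Lambda$. In this case $\omega_g/2^j>\ell_g/\Delta$, so $\Pi_j$ cuts $g$ with probability at most $2\beta\omega_g/2^j$. Summing over $j$ gives

$$\mathbb E\,[\omega^\top\Lambda]\le16\beta(J+1)\,\omega^\top\lambda.\tag{7}$$

It remains to combine such forests. Give every edge $g$ two scores. The first is $\Lambda_g/(32\beta(J+1)\lambda_g)$. The second is $80h/\ell_g$ if $g$ is discarded, and zero otherwise. All scores are bounded by an integer $Z=\nu^{O(1)}$.

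Consider any probability distribution on the scores, with mass $\gamma_g$ on the first score of $g$. Choose $\omega_g$ proportional to $(\gamma_g+1/|E(H)|)/\lambda_g$. By (7) and the bound on discarding, the average score under this distribution has expectation at most 2.

Start with weight 1 on each score. In each of $t=Z\lceil\log(4|E(H)|)\rceil$ rounds, draw a forest for the normalized weights, and multiply each weight by $1+\text{score}/Z$. With probability at least $1/2$, the final total weight is at most

$$4|E(H)|(1+2/Z)^t\le2^{4t/Z}.$$

Repeat until this happens. Since $1+y\ge2^y$ on $[0,1]$, every score then averages at most 4 over the forests.

The first scores give (ii). The second scores show that $g$ is discarded in at most a fraction $\ell_g/(20h)$ of the forests. This gives the first part of (iii). □

**Lemma 3.** (i) *Given $h$ and a set of terminals, one can construct a demand $\mu$ on terminal pairs and a routing of it in $H$ with congestion $\tilde O(1)$ and path lengths $\tilde O(h)$, with the following property. Every $h$-routable demand between terminals is routable within the capacities $\mu$ on paths with $\tilde O(1)$ edges.*

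(ii) *Let $\mu$ be any demand. Suppose that $h$-routings are given for $B\mu$ and, separately, for each $B\chi_q$ with $\mu_q>0$. Then one can construct routings $\psi_q$ of $B\chi_q$ with path lengths $\tilde O(h)$ such that*

$$\psi_q\le\tilde O(1)\,\lambda\quad\text{for each such }q,\qquad\sum_q\mu_q\psi_q\le\tilde O(1)\,\lambda.\tag{8}$$

*Proof.* (i) Apply Lemma 2. Let $\mu_q$ be $2/t$ times the total capacity of the forest edges whose ends are represented by the pair $q$. Lemma 2(ii) routes $\mu$.

Given an $h$-routing, divide the flow of each path equally among the forests that accept it. Route it in these forests, and replace the forest nodes by their representatives. By Lemma 2(iii), the resulting loads are at most $\mu$.

(ii) Apply Lemma 2 with all nodes as terminals. Let $\gamma_q(T)$ and $\gamma'_q(T)$ be the fractions of the flow of $q$ that $T$ accepts in the joint and in the separate routing. Both average at least $0.9$, so their minimum averages at least $0.8$.

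Distribute the $B$ units of $q$ over the forests in proportion to this minimum. Forest $T$ receives at most $(2B/t)\min\{\gamma_q(T),\gamma'_q(T)\}$. Its load is therefore at most $2\lambda^T/t$, both for a single $q$ and for the sum weighted by $\mu$. Map these flows into $H$ by Lemma 2(ii). □

Call a demand $z$ *$h$-admissible* if $Bz$ is $h$-routable and so is $B\chi_q$ for every $q$ with $z_q>0$. The next lemma is the key result of this section. Its graph $\mu$ serves all admissible demands, and each of its edges is realized by a well-spread flow.

**Lemma 4.** *Let $H$ have node set $W$, and let $h>0$. One can construct $\mu\in\mathbb R_+^{\mathcal Q}$ and routings $\psi_q$ of $B\chi_q$, for $\mu_q>0$, such that:*

(i) *the routings $\psi_q$ have path lengths $\tilde O(h)$ and satisfy (8);*

(ii) *every $h$-admissible demand is routable within the capacities $\mu$ on paths with $\tilde O(1)$ edges.*

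*Proof.* Apply Lemma 2 with terminal set $W$. A *core* of a forest $T$ is a connected component that remains after deleting its edges of capacity less than $B/2$. Call two nodes of $W$ *near* if they share a core in at least $0.8t$ forests.

If $B\chi_q$ is $h$-routable, then at least $0.8t$ forests accept at least half of its flow. In each of them, all edges between the two nodes of $q$ have capacity at least $B/2$. These nodes are therefore near.

*Step 1: assigning cores to classes.* We work in rounds. Let $W'$ be the set of unsettled nodes, initially $W$. Define a Markov chain on $W'$ as follows. From $v$, choose a uniformly random forest, and move to a uniformly random node of $W'$ in the core of $v$. The transition matrix $\Theta$ is symmetric.

We partition $W'$ by repeated sparse cuts, as in [14]. Start with one class. While some class $C$ has a subset $S$ with

$$|S|\le|C|/2,\qquad\sum_{v\in S,\ v'\in C\setminus S}\Theta_{vv'}<\frac{|S|}{40\log\nu},$$

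split $C$ into $S$ and $C\setminus S$. A node is on the smaller side at most $\log\nu$ times. Hence a step from a uniformly random node leaves its class with probability at most $1/20$.

Assign each core that meets $W'$ to a class with the most nodes in it. If the core of $v$ is not assigned to the class of $v$, then a step from $v$ through this core leaves the class with probability at least $1/2$. This happens for at most a tenth of all pairs $(v,T)$.

Thus at least half of the nodes in $W'$ have their core assigned to their own class in at least $0.8t$ forests. Declare these nodes *settled* in that class. After $O(\log\nu)$ rounds, all nodes are settled. For a class $C$ of any round, let $C^+$ consist of $C$ and all nodes near a node of $C$.

*Step 2: routing one pair of $C^+$.* Restrict the chain to $C$ by cancelling the steps that leave $C$, and let it stay put with additional probability $1/2$. This chain is symmetric and has conductance $\Omega(1/\log\nu)$. By the conductance bound on mixing [19], after $\tau=O(\log^3\nu)$ steps from any start, each node of $C$ has probability at least $1/(2|C|)$.

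Let $B$ units of flow follow this walk, making each move along the path in the chosen core. The forest is chosen independently of the current node. Hence, in each step, a core edge receives at most $B/t\le2\lambda^T/t$ units.

Two nodes of $C$ can thus each send $B/(2|C|)$ units to every node of $C$. Reverse one of these flows, join it to the other, and double the result. This routes $B$ units between the two nodes with load at most $8\tau\lambda^T/t$ in each forest.

Two near nodes can exchange $B$ units through their common cores with load at most $3\lambda^T/t$. By Lemma 2(ii), every pair $q\subseteq C^+$ therefore has a routing of $B\chi_q$ in $H$ with congestion $\tilde O(1)$ and path lengths $\tilde O(h)$. It can be computed by path decomposition in the time-expanded graph of the walk.

*Step 3: constructing $\mu$.* Consider a round and a core assigned to a class $C$ in that round. Give the core capacities $2\lambda^T/(Bt)$ and unit lengths, and let its nodes in $C^+$ be the terminals. Apply Lemma 3(i), with the diameter of the core as the length bound. Let $\mu$ be the sum of the resulting demands over all rounds and cores.

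Each core is used $O(\log\nu)$ times. Hence $B\mu$ is routed in the forests with load $\tilde O(1)\lambda^T/t$, on paths with $\tilde O(1)$ edges. This gives a routing in $H$ with congestion $\tilde O(1)$ and path lengths $\tilde O(h)$.

Every pair in the support of $\mu$ lies in some $C^+$, so Step 2 supplies its separate routing. Lemma 3(ii), with $\lambda$ and $h$ enlarged by factors $\tilde O(1)$, proves (i).

*Step 4: routing an admissible demand.* Let $z$ be $h$-admissible. Take a path of an $h$-routing of $Bz$, with ends $v,v'$. These nodes are near. Let $C$ be the class in which $v$ is settled, so that $v,v'\in C^+$.

At least $(1-0.1-0.2-0.2)t=t/2$ forests have all three of the following properties: they accept the path, they have $v$ and $v'$ in one core, and this core is assigned to $C$. Divide the flow of the path by $B$, and spread it equally over these cores.

After doing so for all paths, every forest has load at most $2\lambda^T/(Bt)$. Lemma 3(i) transfers the demand of each round and core to the corresponding summand of $\mu$. This proves (ii). □

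## 4 Rounding problem

In this section, we write the flow of a point of $\mathcal K(a)$ as a combination of circulations, each of which overloads the edges only moderately. Sampling these circulations then gives a design.

Fix $(f,x)\in\mathcal K(a)$, its auxiliary variables, and edge costs $1\le c_e\le\nu^8$ on $G$. For a flow $\varphi$ in $G$, let $c(\varphi)$ be the total cost of the edges in its support.

**Observation 1.** *Let $\varphi_1,\dots,\varphi_k$ be flows of the same value, where $\varphi_l$ goes from $v_{l-1}$ to $v_l$. Then there is a flow $\varphi$ of this value from $v_0$ to $v_k$ with $|\varphi|\le\max_l|\varphi_l|$. If $v_0=v_k$, we take $\varphi=0$.*

Indeed, a cut separating $v_0$ from $v_k$ separates the ends of some $\varphi_l$. The claim follows from the max-flow min-cut theorem with capacities $\max_l|\varphi_l|$.

Let $\mathcal P$ consist of the plan $\pi$ and all plans $\pi^{iq}/z_{iq}$ with $z_{iq}>0$. By (3) and (5), every plan in $\mathcal P$ has load at most $a$. For $\pi'=(\xi'_j,z'_j)_j\in\mathcal P$, define recursively

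$$C_j(\pi')=c^\top\xi'_j+\sum_{q:\,z'_{jq}>0}z'_{jq}D_j(q),\qquad D_i(q)=\sum_{j<i}C_j(\pi^{iq}/z_{iq}).$$

This is well defined, because (4) shows that $z'_{jq}>0$ implies $z_{jq}>0$. By (3) and (4), we have $C_i(\pi)\le B\,c^\top x+\sum_{j<i}C_j(\pi)$. Therefore

$$\sum_{j<d}C_j(\pi)\le2^dB\,c^\top x.\tag{9}$$

**Lemma 5.** *For some $K=\tilde O(1)$, one can construct capacitated graphs $G_0,\dots,G_{d-1}$ on $W$ in expected polynomial time with the following properties. Each edge $g$ of $G_i$ has a capacity $\lambda_g$ and a flow $\varphi_g$ in $G$ of value $B^i$ between its ends. Its length is $c(\varphi_g)$. Moreover:*

(i) *$|\varphi_g|\le K^ia$ for each $g\in E(G_i)$, and $\sum_{g\in E(G_i)}\lambda_g|\varphi_g|\le K^ia$;*

(ii) *for every $\pi'\in\mathcal P$ of height greater than $i$, layer $i$ of $\pi'$, read as a demand, is routable in $G_i$ with congestion 1 and total length at most $K^i\sum_{j\le i}C_j(\pi')$.*

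*Proof.* Let $G_i$ contain every $e\in F$ with $a_e\ge B^i$, with capacity $a_e/B^i$ and flow $B^i\chi_e$. Since $\operatorname{load}(\pi')\le a$, these edges route $\xi'_i$ with total length $c^\top\xi'_i$. This settles the case $i=0$.

For $i\ge1$, we add further edges. Every simple path in $G_{i-1}$ has length between 1 and $\nu^{10}$. For each power of two $h\in[1,4\nu^{10}]$, apply Lemma 4 to $G_{i-1}$ with its capacities multiplied by $2\rho$.

Round each positive $\mu_q$ up to a multiple of $\nu^{-2}$. This preserves (8), as $|\mathcal Q|\le\nu^2$. Add $\lceil\mu_q\rceil$ parallel edges on $q$, with total capacity $\mu_q$ and individual capacities in $[\nu^{-2},1]$.

For each new edge $g$, draw $B$ paths independently from the distribution $\psi_q/B$. Observation 1 turns each path into a flow in $G$ of value $B^{i-1}$. Let $\varphi_g$ be the sum of these flows. Then

$$c(\varphi_g)\le\tilde O(1)\,Bh.\tag{10}$$

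To prove (i), note that each sampled flow is bounded in absolute value by $K^{i-1}a$. It is also bounded by the sum of $|\varphi_{g'}|$ over the edges $g'$ of its path.

Consider the sum of the absolute values of the sampled flows, either for one new edge, or for all new edges weighted by their capacities. By (8) and the induction hypothesis, both sums have expectation at most $\tilde O(1)K^{i-1}a$. The Chernoff bound and a union bound give the same estimate for the sums themselves, with probability at least $1/2$. Repeat the sampling until this holds. Then (i) follows if $K$ is large enough.

To prove (ii), it remains to route $z'_i$. Layer $i-1$ of $\pi'$ carries $z'_i$. By the induction hypothesis, $Bz'_i$ is therefore routable in $G_{i-1}$ with congestion $\rho$. If $h'_q$ is the average path length of commodity $q$ in this routing, then

$$\sum_qBz'_{iq}h'_q\le\rho K^{i-1}\sum_{j<i}C_j(\pi').$$

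For each $q$ with $z'_{iq}>0$, apply the same argument to the plan $\pi^{iq}/z_{iq}\in\mathcal P$. It routes $B\chi_q$ in $G_{i-1}$ with congestion $\rho$ and average path length $h''_q\le\rho K^{i-1}D_i(q)/B$.

Let $h_q$ be the smallest power of two that is at least $2\max\{h'_q,h''_q\}$. In both routings, at least half of the flow of $q$ uses paths of length at most $h_q$. Thus, for each $h$, the part of $z'_i$ with $h_q=h$ is $h$-admissible for the capacities multiplied by $2\rho$.

Lemma 4(ii) routes this part on the edges added for $h$. By (10), the total length over all $h$ is at most

$$\tilde O(1)\sum_qBz'_{iq}h_q\le\tilde O(1)K^{i-1}\Big(\sum_{j<i}C_j(\pi')+\sum_qz'_{iq}D_i(q)\Big).$$

This gives (ii) if $K$ is large enough.

Finally, we check that one $K$ works at all levels. By (8), $\sum_q\mu_q$ is at most $\tilde O(1)$ times the total capacity of $G_{i-1}$. Inductively, the total capacity and the number of edges of $G_i$ are at most $\nu^2(\log\nu)^{O(d)}\le\nu^3$. All capacities lie in $[\nu^{-2},\nu]$, and the flows $\varphi_g$ can be taken integral. Hence Section 3 is always applied with the same exponents, and the expected running time is polynomial. □

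**Proposition 2.** *There is $\Gamma=2^{O(\sqrt{\log\nu\log\log\nu})}$ with the following property. Given $(f,x)\in\mathcal K(a)$ and costs in $[1,\nu^8]$, one can find in expected polynomial time circulations $A_l$ and weights $\theta_l>0$ such that*

$$f=\sum_l\theta_lA_l,\qquad|A_l|\le\Gamma a,\qquad\sum_l\theta_l|A_l|\le\Gamma a,\qquad\sum_l\theta_l\,c(A_l)\le\Gamma\,c^\top x.$$

*Proof.* Put $Y=(2K)^dB\,c^\top x$. We have $|s_j|\le z_j$. By Lemma 5(ii) and (9), there is therefore a flow $w_j$ in $G_j$ with

$$\partial w_j=\partial s_j,\qquad|w_j|\le\lambda,\qquad\sum_g|w_{jg}|\,c(\varphi_g)\le Y.$$

It can be found by a minimum-cost flow computation. We take $w_0=w_d=0$ and let $G_d$ have no edges.

By (2), the vector $(p_j,w_j,-Bw_{j+1})$ is a circulation in the graph formed by the edges of $F$ with $a_e\ge B^j$, the edges of $G_j$, and the edges of $G_{j+1}$. Associate with these edges the flows $B^j\chi_e$, $\varphi_g$ and $\varphi_g/B$, respectively. Each has value $B^j$ and is bounded in absolute value by $K^da$.

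Replacing edges by their associated flows maps the circulation to

$$B^jp_j+\sum_gw_{jg}\varphi_g-\sum_gw_{j+1,g}\varphi_g.$$

These vectors sum to $f$ over $j=0,\dots,d-1$. For each $j$, weight the edges by the absolute values of the circulation. The absolute values of the associated flows then sum to at most $3K^da$, and their costs sum to at most $3BY$.

Decompose each circulation into polynomially many simple cycles that agree with it in sign. For one cycle, list the associated flows in cyclic order, oriented along the cycle. Group them into consecutive pairs, possibly leaving one over. Replace each pair $\varphi,\varphi'$ by the flow $\varphi''$ of Observation 1, and record the circulation $A=\varphi+\varphi'-\varphi''$ with the weight of the cycle. It satisfies

$$|A|\le3K^da,\qquad|A|\le2(|\varphi|+|\varphi'|),\qquad c(A)\le c(\varphi)+c(\varphi').$$

A round of replacements preserves the bound $K^da$ on each listed flow. It increases neither the sum of their absolute values nor the sum of their costs. After $\lceil\log\nu\rceil$ rounds, only the zero flow remains. The recorded circulations thus sum to the image of the cycle.

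All four claims follow with $\Gamma=6d\lceil\log\nu\rceil B^2(2K)^d$. This has the stated order by the choice of $d$ and $B$. □

We can now round a point $x\in P$ for the module costs $c_{ei}$. We may assume that $c_{e1}\le\dots\le c_{en}$. Otherwise, replace $c_{ei}$ by $\min_{k\ge i}c_{ek}$, and at the end install a module attaining this minimum.

In the expanded graph, give the paid edge of section $i$ of $e$ the cost $c_{ei}-c_{e,i-1}$, and give all other edges cost zero. The resulting vector $\hat c$ satisfies $\hat c^\top\hat x=c^\top x$.

**Algorithm 1: Rounding a point of $P$**

Input: $x\in P$, costs $c\ge0$, and $1/\nu\le\varepsilon\le1$.

1. Put $c'_e=1+\min\{\nu\hat c_e/c^\top x,\ \nu^7\}$ on the expanded graph, where $0/0=0$ and a positive number divided by zero is infinite.
2. Apply Proposition 2 with costs $c'$ to each $(f^k,\hat x)$ in (6). Multiply the circulations for $f^k$ by $2^k$, obtaining $f=\sum_l\theta_lA_l$.
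3. Put $\eta=\varepsilon^2/(100L\Gamma^2\lceil\log\nu\rceil)$ and $\alpha=8L\Gamma/\eta$.
4. Select each $l$ independently with probability $\min\{1,\theta_l/\eta\}$. Let $f'$ be the sum of $\max\{\theta_l,\eta\}A_l$ over the selected $l$.
5. Repeat step 4 until $|f'-f|\le\varepsilon\hat a/3$ and $c'(f')\le\alpha\nu$.
6. For each $e\in E$, let $\phi_e$ be the absolute net flow of $f'/(1-\varepsilon/3)$ through its sections. Install the least $i\in\{0,\dots,n\}$ with $\phi_e\le(1+\varepsilon)(b_e+a_{ei})$, where $i=0$ means no module.

**Theorem 2.** *Consider an undirected single-source instance with integer demands and capacities. For every $x\in P$, $c\ge0$ and $1/\nu\le\varepsilon\le1$, Algorithm 1 finds in expected polynomial time a design $x'\in\mathcal X_\varepsilon$ with*

$$c^\top x'\le\alpha\,c^\top x,\qquad\alpha=\varepsilon^{-2}\log^2(2U)\,2^{O(\sqrt{\log\nu\log\log\nu})}.$$

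*In particular, inclusion (1) holds.*

*Proof.* Since $\hat x\le1$, we have $c'^\top\hat x\le2\nu$. The circulations of step 2 therefore satisfy

$$|A_l|\le\Gamma\hat a,\qquad\sum_l\theta_l|A_l|\le L\Gamma\hat a,\qquad\sum_l\theta_l\,c'(A_l)\le2\nu L\Gamma.$$

In step 4, $f'$ is a circulation with mean $f$. On an edge $e$, each term differs from its mean by at most $\eta\Gamma\hat a_e$, and the total variance is at most $\eta L\Gamma^2\hat a_e^2$. Bernstein's inequality gives

$$\Pr\big[\,|f'_e-f_e|>\varepsilon\hat a_e/3\,\big]\le2\exp\Big(-\frac{\varepsilon^2}{27\eta L\Gamma^2}\Big)\le2\nu^{-3}.$$

Also, $\mathbb E[c'(f')]\le2\nu L\Gamma/\eta=\alpha\nu/4$. By a union bound and Markov's inequality, each trial passes step 5 with probability at least $1/2$.

We next check feasibility. Remove the demand edges from $f'/(1-\varepsilon/3)$. What remains is a flow from $r$ that delivers at least $u_j$ to every $j\in M$. Its congestion is at most $(1+\varepsilon/3)/(1-\varepsilon/3)\le1+\varepsilon$.

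The last section of $e$ gives $\phi_e\le(1+\varepsilon)(b_e+a_{en})$, so step 6 is well defined. Removing cycles and excess deliveries from the flow shows that $x'\in\mathcal X_\varepsilon$.

It remains to bound the cost. If step 6 installs module $i\ge1$ on $e$, then $\phi_e>(1+\varepsilon)(b_e+a_{e,i-1})$. The free edges of sections $1,\dots,i$ cannot carry this amount. Hence $f'$ uses the paid edges of these sections, whose costs sum to $c_{ei}$. This gives $c^\top x'\le\hat c(f')$.

As $\varepsilon^{-1},L\le\nu$ and $\Gamma=\nu^{o(1)}$, we have $\alpha\le\nu^5$, and thus $c'(f')<\nu^7$. So $f'$ uses no edge whose cost was truncated in step 1. It follows that

$$c^\top x'\le\hat c(f')\le\frac{c^\top x}{\nu}\,c'(f')\le\alpha\,c^\top x.$$

Finally, suppose that $\alpha x$ lies outside the right-hand side of (1). This polyhedron is closed under increasing coordinates. Hence some $c\ge0$ satisfies $c^\top x'>\alpha c^\top x$ for all $x'\in\mathcal X_\varepsilon$, which contradicts the bound just proved. □

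Theorem 2 applies to every point of $P$. It therefore remains true when the original flow constraints and the CS inequalities of [7] are added to the relaxation. The formulation is large, and we have not tested it computationally. The proof uses both the undirected edges and the single source, and gives no bound for directed networks or general origin-destination pairs.
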